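# Iterative Atom Refinement: A Convexity Principle and the Limits of Three-Step Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Atom Refinement (IAR) learns one atom of a dictionary by repeatedly averaging the samples that correlate best with the current iterate. Christie, Moscoso, Novikov, Papanicolaou and Tsogka proved that, for $K$ orthonormal atoms and fixed sparsity $s$, it succeeds from a random start in three steps. We determine how far this result extends in the same model. Three steps find an atom up to the sharp threshold $s=(2\log K/\log\log\log K)^2$ and fail beyond it. With its original stopping rule, the algorithm fails earlier, at the sharp threshold $s=(2\log K/\log\log K)^2$. At $s\asymp\log^2K$ it needs $\log^*K+O(1)$ steps, and for $\log^3K\le s\le K^{1/2-\epsilon}$ it needs $(1+o(1))\sqrt s/\log K$ steps. The proofs rest on a convexity principle that reduces the dynamics to the scalar iteration $y\mapsto e^y-1$.

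## 1. Introduction

We determine how many steps Iterative Atom Refinement (IAR) needs to find a dictionary atom from a random start. The algorithm is due to Christie et al. [1], who proved that three steps suffice at fixed sparsity. Our main result is a lower bound, with a matching upper bound, showing that this guarantee ends at an explicit polylogarithmic sparsity. The lower bound holds with orthonormal atoms, no noise, and every support present in the data.

The analysis in [1] rests on monotonicity: refinement preserves the ranking of the atoms by their correlation with the iterate. This identifies the only atom that can win, but does not say when it wins. We add a *convexity principle*. Up to a negligible error, each step before the takeover applies one convex function to all the correlations, and we compute the curvature of this function.

The setting is that of [1]. The matrix $\mathbf A=[\mathbf a_1,\dots,\mathbf a_K]$ has orthonormal columns, and the data are the $M=\binom Ks$ sums of $s$ distinct atoms. Given $\mathbf d^{(r)}$, IAR keeps the fraction $1/K$ of the samples that correlate best with it. Their normalized sum is $\mathbf d^{(r+1)}$.

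Write $\log_r$ for the $r$-fold iterated natural logarithm, and $\log^*x$ for the number of logarithms needed to bring $x$ to at most $1$. Set
$$
s_r^*=\Big(\frac{2\log K}{\log_rK}\Big)^2,\qquad
T(K,s)=\frac{\sqrt s}{\log K}+\log^*K-\log^*\frac{\log K}{\sqrt s},\qquad
\bar{\mathbf a}=\frac1{\sqrt K}\sum_k\mathbf a_k .
$$
We prove that the iterates stay near $\bar{\mathbf a}$, which is almost orthogonal to every atom, for about $T(K,s)$ steps. They then reach an atom within two further steps. For each fixed $r\ge3$, the sharp sparsity threshold for success in $r$ steps is $s_r^*$. The value $s_2^*$ is the sharp threshold for the stopping rule of [1], which above it mistakes the plateau for convergence.

The closest earlier work is [1]. We know of no earlier published analysis of IAR with growing sparsity and of no lower bound on its running time. Among related dictionary-learning methods, Schnass [2] proved local convergence of thresholding-and-averaging schemes, and Pali and Schnass [3] studied their stable wrong configurations. Gilboa, Buchanan and Wright [4] gave upper bounds on the running time of randomly initialized gradient descent.

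Lower bounds are known for other nonconvex iterations. Wu and Zhou [5, 6] bounded the convergence time of tensor power iteration, in [6] by reduction to a scalar recurrence. We follow that general strategy. Their main tool, Gaussian conditioning, does not apply here, because the data are deterministic and the update is discontinuous.

Section 2 recalls the algorithm and states the threshold for full dictionary recovery. Section 3 presents the convexity principle and the main theorem, and Section 4 explains the mechanism. The proofs occupy Sections 5–7, and Section 8 concludes. Appendix A treats small sparsity.

## 2. Iterative Atom Refinement

### 2.1. A single run

We identify the sample $\sum_{k\in S}\mathbf a_k$ with its support $S\subset[K]$, and put $L=\lceil M/K\rceil$.

**Algorithm (one-atom IAR [1]).**

1. Choose $\mathbf d^{(0)}$ uniformly on the unit sphere.
2. Select the $L$ samples having the largest inner products with $\mathbf d^{(r)}$. Ties may be broken arbitrarily.
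3. Let $\mathbf d^{(r+1)}$ be their normalized sum.
4. Stop and return $\mathbf d^{(r+1)}$ if $\|\mathbf d^{(r+1)}-\mathbf d^{(r)}\|<\mathrm{tol}$. Otherwise repeat from step 2.

The *selection frequency* $p_k^{(r+1)}$ is the fraction of the supports selected by $\mathbf d^{(r)}$ that contain $k$. Thus $\mathbf d^{(r)}=\mathbf A\mathbf p^{(r)}/\|\mathbf p^{(r)}\|$ for $r\ge1$. Except in Theorem 2.1, we let the iteration run without step 4.

**Theoretical assumptions.** The atoms are orthonormal, and each $s$-element support occurs once. For a fixed $\epsilon\in(0,1/2)$,
$$K\to\infty,\qquad s=s(K)\to\infty,\qquad s\le K^{1/2-\epsilon}.$$

Fixed $s$ is the case treated in [1]. The exponent $1/2$ is the natural limit, since $\langle\mathbf d^{(r)},\mathbf a_k\rangle\le1/\|\mathbf p^{(r)}\|\le\sqrt K/s$ for $r\geq1$.

### 2.2. Full dictionary recovery

At fixed sparsity, [1] collects all the atoms with $K(\log K+t)$ independent runs. Our first theorem gives the range in which the returned vectors have this property.

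**Theorem 2.1 (Threshold for the stopped algorithm).** *Fix $\eta\in(0,1)$, $t>0$ and $\mathrm{tol}\in(0,1/2]$, and perform $\lceil K(\log K+t)\rceil$ independent runs.*

*(a) If $s\le(1-\eta)s_2^*$, then with probability at least $1-e^{-t}-o(1)$ every atom is within $o(1)$ of a returned vector.*

*(b) If $s\ge(1+\eta)s_2^*$, then with probability $1-o(1)$ all but $o(K)$ of the runs stop after two steps and return a vector within $o(1)$ of $\bar{\mathbf a}$.*

The proof is at the end of Section 3.

## 3. Convexity and convergence time

Fix $0<\delta\le\epsilon/1000$ and put
$$\rho=s/K,\qquad q=\sqrt{2\log K},\qquad \theta=q/\sqrt s,\qquad \ell=q\sqrt s .$$
Throughout, $K$ is large, and constants may depend on the fixed parameters. Error terms are uniform in the step number and over the initializations described in Lemma 3.1.

### 3.1. Convexity principle

A vector $\mathbf w\in\mathbb R^K$ gives the support $S$ the *score* $w(S)=\sum_{k\in S}w_k$. The selection step uses $\mathbf w=\mathbf A^T\mathbf d^{(r)}$. It is unchanged if one increasing affine map is applied to all the entries, and we call vectors related in this way *equivalent*.

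Let $\alpha$ be the $L$-th largest score. For a uniformly random support $S$,
$$\mathbb P\{w(S)>\alpha\}\le2/K,\qquad \mathbb P\{w(S)\ge\alpha\}\ge1/K.\tag{3.1}$$
If $w_k>w_l$, then replacing $l$ by $k$ in a selected support that misses $k$ gives another selected support. This exchange argument from [1] shows that the resulting frequencies satisfy
$$L(p_k-p_l)\ge\#\{V\subset[K]\setminus\{k,l\}:\ |V|=s-1,\ \alpha-w_k<w(V)<\alpha-w_l\}.\tag{3.2}$$

We may take $\mathbf A^T\mathbf d^{(0)}$ to be a positive multiple of a standard Gaussian vector $\mathbf g$. Label the atoms so that $g_1>g_2>\cdots$, and let $J(\xi)=\{k:g_k\le\xi q\}$.

**Lemma 3.1 (Typical initialization).** *There is an absolute constant $c_0\in(0,1)$ such that the following hold with probability $1-o(1/\log K)$.*

- *(G1) $\max_k|g_k|\le q+1$, $\ g_2\ge q-1$, and $g_1-g_2\ge q^{-4}$.*
- *(G2) The averages over $k$ of $g_k$, $g_k^2$, $(g_k^+)^2$ and $e^{g_k^2/5}$ are within $K^{-1/4}$ of their Gaussian expectations.*
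- *(G3) $|J(\xi)^c|\le K^{1-\xi^2}$ for $\xi\in\{\delta,\,1-\epsilon/4,\,1-5\delta,\,1-\delta^2/4\}$.*
- *(G4) For every $f$ that is holomorphic on $|z|<2$ and real on the real axis, with $f(0)=0$ and $|f'-1|\le1/4$, and for every $1\le t\le e^{K^{1/3}}$,*
$$\frac1{K^2}\sum_{k,l:\ |g_k|,|g_l|\le1}\Big(1-\cos\big(tf(g_k)-tf(g_l)\big)\Big)\ge2c_0 .$$

Let $J\subset[K]$ with $|J|\ge K/2$. Let $U,U'$ be independent copies of $w_k$ with $k$ uniform in $J$. For $K^{10}\le\Lambda\le e^{s^{2/3}}$, we call $\mathbf w$ *$\Lambda$-regular on $J$* if
$$\mu:=\mathbb EU=o(1),\qquad \mathbb EU^2=1+o(1),\qquad \mathbb E(1+|U|^3)e^{6\theta|U|}=O(1),\tag{R1}$$
$$\mathbb E\big[1-\cos(tU-tU');\ |U|,|U'|\le\tfrac32\big]\ge c_0\qquad\text{for }1\le t\le\Lambda.\tag{R2}$$

**Lemma 3.2 (Convexity principle).** *Let $s\ge\log^{1.9}K$. Suppose that $\mathbf w$ is $\Lambda$-regular on $[K]$ and that $\max_k|w_k|\le\delta\ell+1$. Let $\mathbf p$ be the frequency vector it produces. There is an entire function $F$, real on $\mathbb R$, with*
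$$F(0)=0,\qquad F'(0)=1,\qquad |F''/F'-\theta|\le2\delta\theta\ \text{ on }\Omega,\tag{3.3}$$
*where $\Omega=\{|\operatorname{Re}x|\le\delta\ell+1,\ |\operatorname{Im}x|\le4\}$, and a vector $\mathbf w'$ equivalent to $\mathbf p$ such that*
$$\max_k|w_k'-F(w_k)|\le K^2/\Lambda .$$
*Moreover, $\|\mathbf p-\rho\mathbf 1\|\le C\theta\|\rho\mathbf 1\|$.*

### 3.2. Isolation after separation

We call a frequency vector *isolating* if $p_1\ge1-K^{-\epsilon}$. The *gap* of $\mathbf p$ is $p_1-\max_{k\ne1}p_k$.

**Lemma 3.3 (Isolation).**

*(a) Let $\Delta>0$ and $1\in H\subset[K]$, with $|H|\le K^{\epsilon/2}$. Suppose that $w_k\le w_1-\Delta$ for all $k\neq1$, and that*
$$\max_{k\notin H}|w_k|\le\frac{\Delta}{\log^2K},\qquad \rho\sum_{k\notin H}w_k^2\le\frac{\Delta^2}{\log^2K}.$$
*Then $\mathbf w$ produces an isolating vector.*

*(b) Suppose that $\mathbf p^{(r)}$ has gap $\Delta>0$ and that at most $K^{\epsilon/2}$ of its entries exceed $\Delta/\log^3K$. Then $\mathbf p^{(r+1)}$ is isolating. The condition on the entries is automatic if $\Delta\ge K^{-\epsilon/4}$.*

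*(c) If $\mathbf p^{(r)}$ is isolating, then $\|\mathbf d^{(r)}-\mathbf a_1\|\le K^{-\epsilon/3}$, and $\mathbf p^{(r+1)}$ is isolating.*

The three lemmas are proved in Sections 6 and 7.

### 3.3. Single-atom convergence time

**Theorem 3.4 (Convergence time of IAR).** *Fix $\eta\in(0,1)$ and an integer $m\ge2$. With probability $1-o(1/\log K)$ there is an integer $\tau\ge0$, equal to $0$ when $s<\log^{1.9}K$, with the following properties.*

*(a) For $1\le r\le\tau$,*
$$\|\mathbf d^{(r)}-\bar{\mathbf a}\|\le C\sqrt{(\log K)/s}=o(1).$$
*For all $r\ge\tau+2$, the vector $\mathbf p^{(r)}$ is isolating and $\|\mathbf d^{(r)}-\mathbf a_1\|\le K^{-\epsilon/3}$.*

*(b) $|\tau-T(K,s)|\le\eta\sqrt s/\log K+C$.*

*(c) If $s\ge(1+\eta)s_m^*$, then $\tau\ge m$.*

*(d) If $s\le(1-\eta)s_m^*$, then $\tau\le m-1$. In this case $\mathbf p^{(m)}$ is isolating if $m\ge3$, while $p_1^{(2)}\ge K^{-1/4}$ if $m=2$.*

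**Remark 3.5.** During the plateau, $\max_kp_k^{(r)}\le\|\mathbf p^{(r)}\|=(1+o(1))s/\sqrt K\to0$. So, as $s$ crosses $s_3^*$, the frequency $p_1^{(3)}$ falls from $1-o(1)$ to $o(1)$. Centering the data would not prevent this, since it does not change the selected supports.

**Remark 3.6.** At fixed sparsity, [1] obtains the exact equality $p_1^{(3)}=1$. For polylogarithmic $s$, exact equality holds at the latest one step after isolation, because every support containing $1$ then outscores every other support.

### 3.4. Full dictionary recovery

*Proof of Theorem 2.1.* Call a run good if (G2) and the conclusions of Theorem 3.4 with $m=2$ hold. Since $\mathbf p^{(1)}\ge0$, (G2) gives
$$\langle\mathbf d^{(0)},\mathbf d^{(1)}\rangle\le\|\mathbf g^+\|/\|\mathbf g\|=2^{-1/2}+o(1).$$
Hence a good run does not stop after one step.

In case (b), a good run has $\tau\ge2$. Both $\mathbf d^{(1)}$ and $\mathbf d^{(2)}$ are then within $o(1)$ of $\bar{\mathbf a}$, and the run returns $\mathbf d^{(2)}$. The expected number of other runs is $o(K)$, so Markov's inequality proves (b).

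In case (a), a good run has $\tau\le1$. If $\tau=0$, every iterate from the second on is close to $\mathbf a_1$. If $\tau=1$, then $\mathbf d^{(1)}$ is close to $\bar{\mathbf a}$, whereas
$$\langle\mathbf d^{(2)},\bar{\mathbf a}\rangle=\frac{s}{\sqrt K\,\|\mathbf p^{(2)}\|}\le sK^{-1/4}\to0 .$$
The run therefore continues past step two, and all later iterates are close to $\mathbf a_1$. Either way, it stops by step four and returns a vector close to $\mathbf a_1$.

The event on which we prove Theorem 3.4 is invariant under permutations of the atoms. So each run finds a prescribed atom with probability at least $(1-o(1/\log K))/K$. A union bound over the atoms bounds the failure probability by $e^{-t}+o(1)$. ∎

## 4. The origin of the plateau

This section is explanatory and is not used in the proofs.

In the variable $y=\theta x$, condition (3.3) says that a step is close to $y\mapsto e^y-1$. The leading atom starts at $y\approx2\log K/\sqrt s$ and takes over once $y$ has order $\log K$. If the starting value is large, each step exponentiates it, which produces the iterated logarithms in $s_r^*$. If it is small, the map is close to $y\mapsto y+y^2/2$, and escape takes about $2/y=\sqrt s/\log K$ steps. Similar escape times govern gradient methods for tensor PCA [7].

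The difficulty is to keep this description valid for so many steps. Lemma 3.2 comes from a saddlepoint approximation for sampling without replacement. Such approximations are classical [8, 9], and their local forms need a non-lattice condition like (R2). But each step is discontinuous and could, in principle, round the correlations to a lattice.

We exclude this by showing that the iterate stays extremely close to an analytic function of the initial Gaussian coordinates. There are few enough analytic functions for (G4) to cover them all at once. Each step loses a factor $K^3$ of precision, and the initial precision $e^{-s^{2/3}}$ absorbs the total loss.

## 5. Proof of Theorem 3.4

Take $\delta=\min(\epsilon,\eta)/1000$ and assume (G1)–(G4). The range $s<\log^{1.9}K$ is treated in Appendix A. Here $s\ge\log^{1.9}K$, so $\theta=O(q^{-0.9})$. Put
$$\beta_\pm=1\pm2\delta,\qquad E(y)=e^y-1,\qquad Y_0=\theta g_1=(1+o(1))\,2\log K/\sqrt s .$$

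**Step 1: The scalar iteration.** Let $N(y)$ be the least $r$ such that the iterate $E^{\circ r}(y)$ exceeds $\delta q^2$. For $0<y\le q$,
$$N(y)=2/y+\log^*K-\log^*y+O(\log(2+1/y)).\tag{5.1}$$
For $y\ge2$ this follows from $1+\exp^{\circ r}(y-1)\le E^{\circ r}(y)\le\exp^{\circ r}(y)$. At most two steps lead from $(1,2)$ to $[2,\infty)$. For $y\le1$ we use the inequalities
$$\frac1y-\frac12\le\frac1{E(y)}\le\frac1y-\frac12+\frac y{12}\qquad(y>0).\tag{5.2}$$
While the orbit is at most $1$, its reciprocal falls by at least $5/12$ per step. These orbit values therefore sum to $O(\log(2/y))$. Summing (5.2) shows that the orbit passes $1$ after $2/y+O(\log(2/y))$ steps, which proves (5.1).

In particular, $R:=N(\beta_-Y_0)=O(\sqrt s/\log K+\log^*K)$, and so
$$R\theta=o(q^{-0.8}),\qquad R\log K=o(s^{2/3}).\tag{5.3}$$

**Step 2: The shape of the iterates.** Let $\omega_r=K^{3r}e^{-s^{2/3}}$. Our induction hypothesis is as follows.

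> $(\mathrm H_r)$ There are $F_0,\dots,F_{r-1}$ as in (3.3) with two properties. Write $f_j=F_{j-1}\circ\dots\circ F_0$ and $Y_j=\theta f_j(g_1)$. First, $Y_j\le\delta q^2$ for $j<r$. Second, some $\mathbf w^{(r)}$ equivalent to $\mathbf A^T\mathbf d^{(r)}$ satisfies $\max_k|w_k^{(r)}-f_r(g_k)|\le\omega_r$.

It holds for $r=0$, with $f_0$ the identity. Assume $(\mathrm H_r)$. Then $f_r$ is increasing and convex on $[-q-1,g_1]$, and $g\le f_r(g)\le0$ for $g\le0$ in this interval. Integrating (3.3) gives
$$E(\beta_-\theta x)/\beta_-\le\theta F_j(x)\le E(\beta_+\theta x)/\beta_+\qquad(0\le x\le\delta\ell).$$
Therefore
$$E^{\circ j}(\beta_-Y_0)\le Y_j\le E^{\circ j}(\beta_+Y_0)\qquad(j\le r).\tag{5.4}$$
Thus $r\le R$, and by (5.3) the error $\omega_r$ is smaller than any fixed power of $1/K$.

By (5.2), $1/F_j(x)\ge1/x-\beta_+\theta/2$ for $0<x\le\delta\ell$. Hence, whenever the denominator is positive,
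$$f_r(g)\le\frac g{1-\beta_+R\theta g/2}\qquad(0\le g\le g_1).\tag{5.5}$$

We also have, for $r\ge1$ and $0\le\xi\le1$,
$$\theta f_r(\xi g_1)\le\max(1,Y_r)^{1-(1-4\delta)(1-\xi)}.\tag{5.6}$$
This is clear if $Y_r\le1$. Otherwise put $x=f_{r-1}(g_1)$ and $F=F_{r-1}$. Convexity gives $f_{r-1}(\xi g_1)\le\xi x$. Integrating
$$F'(u+(1-\xi)x)\ge e^{\beta_-\theta(1-\xi)x}F'(u)$$
over $0\le u\le\xi x$ gives $F(\xi x)\le e^{-\beta_-\theta(1-\xi)x}F(x)$. Now (5.6) follows from $e^{\beta_+\theta x}\ge Y_r$ and $\beta_-/\beta_+\ge1-4\delta$.

Finally, $|\log F_j'(z)|\le2\theta|z|$ on $\Omega$. Since $R\theta\to0$, the chain rule and induction on $j$ give $f_r'=1+o(1)$ on the disc $|z|\le2$ and on each fixed bounded real interval.

**Step 3: Regularity.** Put $\Lambda_r=c_0/(2\omega_r)$. We claim that, under $(\mathrm H_r)$, the vector $\mathbf w=\mathbf w^{(r)}$ is $\Lambda_r$-regular on $J$ in each of three situations.

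- (A) $J=[K]$ and $Y_r\le\delta q^2$.
- (B) $J=J(1-5\delta)$, $r\ge1$, and either $s>\log^3K$ or $Y_r\le q^{2+\delta}$. Here we also claim that $\max_{k\in J}|w_k|=o(\ell)$.
- (C) $J=J(\delta)$, $r\ge1$, $s\le\log^3K$, and $Y_r\le q^{1/(5\delta)}$.

Condition (R2) follows from (G4) applied to $f_r$. Indeed, replacing $f_r(g_k)$ by $w_k$ changes each cosine by at most $2\Lambda_r\omega_r=c_0$.

In (R1) it suffices to prove the last bound. The first two then follow from (G2) by uniform integrability, since $f_r(g)=g+o(1)$ on bounded intervals. By (G2), the indices satisfying
$$(1+|w_k|^3)e^{6\theta|w_k|}\le Ce^{g_k^2/5}\tag{5.7}$$
contribute $O(1)$ to that bound. Inequality (5.7) holds whenever $|f_r(g_k)|\le|g_k|/\delta$. By (5.3) and (5.5), it thus holds for all $g_k\le q^{0.8}$.

Suppose that $s>\log^3K$. Then $R=(2+o(1))/(\beta_-Y_0)$. Since $(1-5\delta)\beta_+/\beta_-<1-\delta$, (5.5) gives $f_r(g)\le g/\delta$ for $0\le g\le(1-5\delta)q$. This settles (B). In (A), at most $K^{10\delta}$ indices remain. For each of them the left side of (5.7) is $O(\ell^3K^{12\delta})\le K^{3/4+12\delta}$, so together they contribute $o(1)$ to the average.

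Suppose that $s\le\log^3K$. Then $1/\theta\le q^2$. For $g_k\ge q^{0.8}$, every fixed power of $q$ is at most $e^{g_k^2/20}$, so (5.7) follows once
$$\theta f_r(g_k)\le g_k^2/40 .\tag{5.8}$$
This is clear for $r=0$. In (C), (5.6) gives $\theta f_r(g_k)\le q$ on $J$, which implies (5.8). In (A) and (B), (5.6) gives $\theta f_r(g_1/2)\le q^{1.1}$, which covers $g_k\le g_1/2$. For the other $k\in J$ it suffices that $\theta f_r(g_k)\le\delta q^2$. This is assumed in (A). In (B), (5.6) gives $\theta f_r(g_k)\le q^{(2+\delta)(1-4\delta)}=o(q^2)$ on $J$. The claim is proved.

**Step 4: The plateau.** Assume $(\mathrm H_r)$ and $Y_r\le\delta q^2$. By (A), Lemma 3.2 supplies $F_r$ and $\mathbf w^{(r+1)}$. Since $|F_r'|\le K$ on $\Omega\cap\mathbb R$,
$$|w_k^{(r+1)}-f_{r+1}(g_k)|\le K^2/\Lambda_r+K\omega_r\le\omega_{r+1}.$$
So $(\mathrm H_{r+1})$ holds. The last assertion of the lemma gives $\|\mathbf d^{(r+1)}-\bar{\mathbf a}\|\le C\theta$.

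Let $\tau$ be the first $r$ with $Y_r>\delta q^2$. Then $\tau\ge1$, $(\mathrm H_\tau)$ holds, and the first part of (a) is proved. By (5.4),
$$N(\beta_+Y_0)\le\tau\le N(\beta_-Y_0).\tag{5.9}$$

**Step 5: Leaving the plateau.** Write $\mathbf w=\mathbf w^{(\tau)}$, $Y=Y_\tau$ and $\mathbf p=\mathbf p^{(\tau+1)}$. We have $w_1\ge\delta\ell-1$. Convexity gives $f_\tau(g_2)\le(g_2/g_1)f_\tau(g_1)$, so by (G1),
$$w_1-w_k\ge w_1q^{-6}\ge\sqrt s\,q^{-6}\qquad(k\ne1).\tag{5.10}$$

*Case 1: $s\le\log^3K$ and $Y>q^{1/(5\delta)}$.* Let $H=J(1-\epsilon/4)^c$, so that $|H|\le K^{\epsilon/2}$. By (5.6), for $k\notin H$,
$$|w_k|\le w_1Y^{-\epsilon/5}+q+2\le2w_1q^{-40}.$$
Lemma 3.3(a) applies with $\Delta=w_1q^{-6}$. Hence $\mathbf p^{(\tau+1)}$ is isolating.

Outside Case 1, either (B) or (C) holds. Let $J$ be the set in (B) if (B) holds, and the set in (C) otherwise. Let $\mu$ be the mean of $\mathbf w$ on $J$, and $W_n$ the score of a uniform $n$-subset of $J$. Lemma 6.1(iii) below gives, for $n=s-O(1)$,
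$$\mathbb P\{W_n\ge s\mu+b\ell\}\le K^{-b^2+o(1)}\qquad(0\le b\le2),\tag{5.11}$$
$$\mathbb P\{0<W_n-s\mu-b\ell<\sqrt s\,q^{-6}\}\ge K^{-b^2-o(1)}\qquad(|b|\le\tfrac32).\tag{5.12}$$
Put $\sigma=\rho|J^c|=o(1)$. A uniform subset of $[K]$ of size at most $s$ has $i$ or more elements outside $J$ with probability at most $\sigma^i$. Given those elements, the rest of the set is uniform in $J$.

Define $b$ by $\alpha=w_1+s\mu+b\ell$. Then $b\ge-o(1)$. Otherwise, along a subsequence, Chebyshev's inequality would show that a fraction $(1-o(1))\rho$ of all supports contain $1$ and score above $\alpha$, contrary to (3.1).

Let $\Delta$ be the gap of $\mathbf p$. For $k\notin J\cup\{1\}$, we bound $p_1-p_k$ by counting the sets $V\subset J$ in (3.2), using (5.10) and (5.12). For $k\in J$ we have $w_k<w_2$, hence $p_k\le p_2$, and $2\notin J$. Since $\binom{|J|}{s-1}/L\ge s/3$, we obtain
$$\Delta\ge sK^{-b^2-o(1)}\qquad\text{provided that }b\le1.\tag{5.13}$$

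*Case 2: (B) holds.* Here $\sigma\le K^{-1/2-\epsilon/2}$. Let $V$ be a uniform subset of $[K]$ of size $s$ or $s-1$. Split according to whether $V$ has zero, one, or more elements outside $J$. For $-o(1)\le b'\le1$, (5.11) gives
$$\mathbb P\{w(V)\ge w_1+s\mu+b'\ell\}\le K^{-(b'+\delta)^2+o(1)}+\sigma K^{-b'^2+o(1)}+\sigma^2.\tag{5.14}$$
For $b'=1-\delta/2$ the right side is $o(1/K)$. So $b<1-\delta/2$ by (3.1).

For $k\in J$, apply (5.14) with $|V|=s-1$ and $b'=b-w_k/\ell=b+o(1)$. Together with (5.13), this gives
$$p_k\le2s\,\mathbb P\{w(V)\ge\alpha-w_k\}\le sK^{-b^2-\delta^2+o(1)}\le\Delta K^{-\delta^2/2}.$$
Since $|J^c|\le K^{10\delta}$, Lemma 3.3(b) shows that $\mathbf p^{(\tau+2)}$ is isolating.

*Case 3: $s\le\log^3K$ and $q^{2+\delta}<Y\le q^{1/(5\delta)}$.* Here $J=J(\delta)$, $\sigma\le K^{-\delta^2+o(1)}$ and $\ell=o(w_1)$. Let $H=J(1-\delta^2/4)^c$. Then $|H|\le K^{\delta^2/2}$, and (5.6) gives $\max_{k\notin H}w_k=o(w_1)$.

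Consider the supports with score at least $w_1+s\mu+\delta\ell$. If such a support meets $H$, deleting one element of $H$ leaves a score of at least $s\mu+\delta\ell$. These supports form a fraction at most
$$2\rho|H|\big(\sigma+K^{-\delta^2+o(1)}\big)=o(1/K)$$
of all supports. If such a support avoids $H$, then either it has at least $2/\delta^2$ elements outside $J$, or its part in $J$ scores at least $s\mu+2\ell$. Both events have probability at most $K^{-2+o(1)}$.

Hence $b<\delta$ by (3.1), and (5.13) gives $\Delta\ge K^{-\epsilon/4}$. By Lemma 3.3(b), $\mathbf p^{(\tau+2)}$ is isolating.

In all three cases, Lemma 3.3(c) completes the proof of (a).

**Step 6: Counting the steps.** Part (b) follows from (5.1) and (5.9).

If $s\ge(1+\eta)s_m^*$, then $\beta_+Y_0\le(1-\eta/5)\log_mK$. Therefore
$$E^{\circ(m-1)}(\beta_+Y_0)\le(\log K)^{1-\eta/5}<\delta q^2,$$
and $\tau\ge m$. This proves (c).

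If $s\le(1-\eta)s_m^*$, then $s\le\log^3K$ and $\beta_-Y_0\ge(1+\eta/4)\log_mK$. For $m=2$ we get $Y_1>q^{2+\delta}$. So $\tau=1$, Case 1 or Case 3 applies, and $p_1^{(2)}\ge K^{-\epsilon/4}$.

For $m\ge3$, the number $E^{\circ(m-1)}(\beta_-Y_0)$ exceeds every fixed power of $\log K$. So either $\tau\le m-2$, or $\tau=m-1$ and Case 1 applies. Either way $\mathbf p^{(m)}$ is isolating. This proves (d). ∎

## 6. Proof of the Convexity Lemma 3.2

We first prove a local limit theorem with a very small additive error. Let $s\ge\log^{1.9}K$, and let $\mathbf w$ be $\Lambda$-regular on $J$. For $0\le n\le s$, let $W_n$ be the score of a uniform $n$-subset of $J$, and set
$$\phi_n(z)=\mathbb Ee^{zW_n},\qquad \psi_n(v)=\frac1{2\pi}\int_{-1}^1e^{-itv}\phi_n(it)\,dt .$$
The function $\psi_n$ is entire and real on $\mathbb R$. Both $|\psi_n(v)|$ and $|\psi_n'(v)|$ are at most $e^{|\operatorname{Im}v|}$.

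**Lemma 6.1.**

*(i) For every bounded interval $I$,*
$$\Big|\mathbb P\{W_n\in I\}-\int_I\psi_n\Big|\le C\big(\Lambda^{-1}+e^{-cn}\log\Lambda\big).$$

*(ii) Let $n=s-O(1)$, $\operatorname{Re}v=s\mu+b\ell$, $|b|\le2$ and $|\operatorname{Im}v|\le16$. Then*
$$|\psi_n(v)|=s^{-1/2}K^{-b^2+o(1)},\qquad \psi_n'(v)=-(b+o(1))\,\theta\,\psi_n(v),$$
*and $\psi_n(v)>0$ if $v$ is real.*

*(iii) The estimates (5.11) and (5.12) hold.*

*Proof.* Write $z=\lambda+it$ with $|\lambda|\le3\theta$, and let $h(z)=\mathbb Ee^{zU}$. By (R1), $h(\lambda)=1+o(1)$ and $h(2\lambda)=O(1)$.

Compare $W_n$ with a sum of $n$ independent draws. The outcomes with a repeated index have probability $O(n^2/K)$. They contribute at most $n^2h(2\lambda)h(\lambda)^{n-2}/|J|$ in modulus to $h(z)^n$. Hence
$$\phi_n(z)=h(z)^n+O(n^2/K)\,h(\lambda)^n.\tag{6.1}$$

Next we use a standard pairing device. A uniform $n$-subset can be generated by drawing $n$ disjoint pairs and choosing one element of each. Since $2n$ independent indices are distinct with probability at least $1/2$,
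$$|\phi_n(z)|\le2\big(\tfrac12\mathbb E|e^{zU}+e^{zU'}|\big)^n .$$
With $u=e^{\lambda U}$ and $u'=e^{\lambda U'}$, we have
$$u+u'-|e^{zU}+e^{zU'}|\ge\frac{uu'}{u+u'}\big(1-\cos(tU-tU')\big).$$
Apply (R2). For $|t|\le1$, use also $1-\cos tx\ge t^2(1-\cos x)$, valid for $|x|\le3$. This gives
$$|\phi_n(\lambda+it)|\le2h(\lambda)^ne^{-cn\min(t^2,1)}\qquad(|t|\le\Lambda).\tag{6.2}$$

For (i) we use Selberg's functions [10]. These are continuous integrable functions $B^-\le\mathbf 1_I\le B^+$ with $\int|B^\pm-\mathbf 1_I|=2\pi/\Lambda$, whose Fourier transforms vanish outside $[-\Lambda,\Lambda]$. Fourier inversion gives
$$\mathbb EB^\pm(W_n)=\frac1{2\pi}\int\widehat{B^\pm}(t)\,\phi_n(it)\,dt .$$
The range $|t|\le1$ contributes $\int_I\psi_n+O(1/\Lambda)$. On the remaining range, use $|\widehat{B^\pm}(t)|\le2/|t|+2\pi/\Lambda$ and (6.2). This proves (i).

For (ii) let $\kappa=\log h$. By (R1), $\kappa'(0)=\mu$ and $\kappa''=1+o(1)$ on $[-3\theta,3\theta]$. So the equation $n\kappa'(\lambda)=\operatorname{Re}v$ has a solution $\lambda=(b+o(1))\theta$, and
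$$D:=e^{n\kappa(\lambda)-\lambda\operatorname{Re}v}=K^{-b^2+o(1)}.$$
Move the path defining $\psi_n$ from $[-i,i]$ to $[\lambda-i,\lambda+i]$. By convexity, $n\kappa(\lambda')-\lambda'\operatorname{Re}v\le0$ for $\lambda'$ between $0$ and $\lambda$. So, by (6.2), the horizontal sides contribute $O(e^{-cn})$, which is smaller than any fixed power of $1/K$.

On the vertical side put $z=\lambda+iy/\sqrt n$. The law of $U$ tilted by $e^{\lambda U}$ has mean $\operatorname{Re}v/n$, variance $1+o(1)$ and bounded third moment. By (6.1) and Taylor expansion,
$$D^{-1}e^{-zv}\phi_n(z)\to e^{-y^2/2}$$
uniformly for bounded $y$. By (6.2), the left side is dominated by $Ce^{-cy^2}$. Therefore
$$\psi_n(v)=(1+o(1))\,D/\sqrt{2\pi n}.$$
Differentiating in $v$ inserts a factor $-z$, so $\psi_n'(v)=-(\lambda+O(n^{-1/2}))\psi_n(v)$. Since $n^{-1/2}=o(\theta)$, this proves (ii).

For (iii), (5.11) is Chernoff's bound at $\lambda=b\theta$, using $\phi_n(\lambda)\le2h(\lambda)^n$. Estimate (5.12) follows from (i) and (ii), because $\Lambda\ge K^{10}$. ∎

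*Proof of Lemma 3.2.* Take $J=[K]$. By (3.1) and Lemma 6.1(iii), $\alpha=s\mu+(1+o(1))\ell$.

**Step 1: One analytic function for all atoms.** Let $N_n(v)$ count the $n$-subsets with score at least $v$, and let $N_n^k(v)$ count those that avoid $k$. Then $N_n(v)=N_n^k(v)+N_{n-1}^k(v-w_k)$. Iterating this identity gives
$$N_{s-1}^k(\alpha-w_k)=\sum_{j=1}^s(-1)^{j-1}N_{s-j}(\alpha-jw_k).$$
The same formula holds for strict inequalities, and $Lp_k$ lies between the two counts. Define
$$G(x)=\sum_{j=1}^s(-1)^{j-1}c_j\int_{\alpha-jx}^K\psi_{s-j}(v)\,dv,\qquad c_j=\frac1L\binom K{s-j}.$$
Here $c_1\ge s/2$ and $c_j\le2s(2\rho)^{j-1}$. All scores, and all the numbers $\alpha-jw_k$, are less than $K$. So Lemma 6.1(i), applied to both counts, gives
$$|p_k-G(w_k)|\le Cs/\Lambda.\tag{6.3}$$

**Step 2: The curvature.** We have
$$G'(x)=\sum_{j=1}^s(-1)^{j-1}jc_j\psi_{s-j}(\alpha-jx).$$
Let $x\in\Omega$ and $a=\operatorname{Re}x/\ell$, so that $|a|\le\delta+o(1)$. By Lemma 6.1(ii), the first term has modulus $\sqrt s\,K^{-(1-a)^2+o(1)}$ and logarithmic derivative $(1-a+o(1))\theta$.

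For $2\le j\le4$, the same lemma shows that the $j$-th term is at most $\rho K^{6\delta+o(1)}=o(1)$ times the first, and has logarithmic derivative $O(\theta)$. The terms with $j\ge5$, and their derivatives, total at most
$$\sum_{j\ge5}j^2c_je^{4j}=O(s\rho^4)=O(K^{-3/2}).$$
This is $o(\theta)$ times the first term.

Hence $G''/G'=(1-a+o(1))\theta$ on $\Omega$, and $G'(0)=\sqrt s\,K^{-1+o(1)}>0$. Set
$$F=\frac{G-G(0)}{G'(0)},\qquad w_k'=\frac{p_k-G(0)}{G'(0)} .$$
Then (3.3) holds, and (6.3) gives $|w_k'-F(w_k)|\le K^2/\Lambda$.

**Step 3: The distance from uniform.** By Chebyshev's inequality, at least $(3/4-o(1))K$ entries of $\mathbf w$ are at least $-2$. Using (3.1), and then Lemma 6.1 on the interval $(\alpha+2,\alpha+2+1/\theta)$, we get
$$\frac2K\ge\mathbb P\{W_s>\alpha\}\ge\frac12\mathbb P\{W_{s-1}>\alpha+2\}\ge\frac c\theta\,\psi_{s-1}(\alpha)-O(1/\Lambda).$$
Thus $G'(0)\le3s\,\psi_{s-1}(\alpha)\le C\rho\theta$. Also $|F(x)|\le|x|e^{2\theta|x|}$ on $\Omega$, so (R1) gives $\|\mathbf w'\|\le C\sqrt K$. Since the entries of $\mathbf p$ have mean $\rho$,
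$$\|\mathbf p-\rho\mathbf 1\|\le\|\mathbf p-G(0)\mathbf 1\|=G'(0)\|\mathbf w'\|\le C\theta\rho\sqrt K .\qquad∎$$

## 7. Proofs of Lemmas 3.1 and 3.3

*Proof of Lemma 3.1.* A union bound gives $\mathbb P\{\max_k|g_k|>q+1\}\le2e^{-q}$. The number of coordinates above $q-1$ is binomial with mean at least $e^{q/2}$, so $\mathbb P\{g_2<q-1\}=O(e^{-q/2})$.

Given $g_2$, the variable $g_1$ is a Gaussian conditioned to exceed $g_2$. The Gaussian hazard rate is at most $q+3$ on $(-\infty,q+2]$. So the gap condition adds a failure probability of $O(q^{-3})$, and (G1) follows. Chebyshev's inequality gives (G2) and (G3) with polynomially small failure probability.

For (G4), first fix $f$ and $t$. If $g$ is standard Gaussian, then $f(g)$, restricted to $|g|\le1$, has density at least an absolute constant on $[-3/4,3/4]$. Moreover,
$$\iint_{[-3/4,3/4]^2}\big(1-\cos(tx-ty)\big)\,dx\,dy=\frac94\Big(1-\frac{\sin^2(3t/4)}{(3t/4)^2}\Big)$$
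is bounded below for $t\ge1$. So the average in (G4) has expectation at least $4c_0$, for an absolute $c_0$. Changing one coordinate changes this average by at most $4/K$. By the bounded differences inequality, it is at least $3c_0$ with probability $1-e^{-cK}$.

Cauchy's estimate bounds the $j$-th Taylor coefficient of $tf$ by $3\cdot2^{-j}e^{K^{1/3}}$. Truncate at degree $O(K^{1/3})$ and round the coefficients. This shows that the functions $tf$ have a $c_0/2$-net, in the supremum norm on $[-1,1]$, of size $e^{O(K^{2/3})}$. A union bound over the net proves (G4). ∎

*Proof of Lemma 3.3.* (a) Let $\mu$ be the mean of $\mathbf w$ outside $H$. Call a support $S$ typical if
$$|S\cap H|\le1\qquad\text{and}\qquad|w(S\setminus H)-s\mu|\le\Delta/4 .$$
Bernstein's inequality remains valid for sampling without replacement [11]. So the fraction of atypical supports is at most
$$\tfrac12\rho^2|H|^2+2e^{-c\log^2K}\le K^{-1-\epsilon}.$$

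The typical supports containing $1$ form a fraction $(1-o(1))\rho>2/K$ of all supports. Hence $\alpha\ge w_1+s\mu-\Delta/4$. A typical support that misses $1$ scores at most $\max(w_1-\Delta,0)+s\mu+\Delta/4$. This is less than $\alpha$, since the hypotheses give $w_1\ge(1-o(1))\Delta$. So every selected support that misses $1$ is atypical, and $1-p_1\le K^{-\epsilon}$.

(b) Every frequency vector satisfies
$$\sum_k\frac{(p_k-\rho)^2}{\max(p_k,\rho)}\le6\log K.\tag{7.1}$$
We prove this by the entropy argument of Impagliazzo, Moore and Russell [12]. Under the product Bernoulli$(\rho)$ law, the selected family has probability at least $1/(K(K+1))$. The uniform law on this family therefore has relative entropy at most $3\log K$ with respect to the product law. That relative entropy is at least the sum of the relative entropies of the marginals. The $k$-th of these is at least $(p_k-\rho)^2/(2\max(p_k,\rho))$, which proves (7.1).

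Let $\mathbf p=\mathbf p^{(r)}$ and $H=\{k:p_k>\Delta/\log^3K\}$. At most a fraction $K^{-\epsilon}$ of the selected supports have two elements in $H$. So $\sum_{k\notin H}p_k\ge s/2$, which forces $\rho\le2\Delta/\log^3K$. By (7.1),
$$\rho\sum_{k\notin H}(p_k-\rho)^2\le24\Delta^2/\log^5K .$$
Thus (a) applies to $\mathbf w=\mathbf p-\rho\mathbf 1$.

If $\Delta\ge K^{-\epsilon/4}$, then each $k\in H$ has $p_k\ge2\rho$ and contributes at least $p_k/4$ to (7.1). Hence $|H|\le24\log^4K/\Delta\le K^{\epsilon/2}$.

(c) At most $\rho^2M$ supports contain both $1$ and $k$. So $p_k\le K^{-\epsilon}+K\rho^2\le2K^{-\epsilon}$ for $k\ne1$. By (7.1), $\|\mathbf p-\mathbf e_1\|^2=O(K^{-\epsilon}\log K)$, which gives the distance bound. The gap exceeds $1/2$, so (b) applies. ∎

## 8. Conclusions

In the orthonormal full-data model, the running time of IAR is governed by the escape time of $y\mapsto e^y-1$ from $2\log K/\sqrt s$. Three-step recovery extends up to $s_3^*$ and no further. No bounded number of steps suffices once $s$ has order $\log^2K$.

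The failure of the stopping rule above $s_2^*$ can be repaired. By Theorem 3.4, it is enough to suspend the test for the first $2\sqrt s/\log K+\log^*K+C$ steps. We have not determined the behavior inside the windows $s=(1+o(1))s_r^*$, nor how the plateau changes when only a random sample of the supports is observed.

## Appendix A. Small sparsity

We prove Theorem 3.4 when $s\to\infty$ and $s<\log^{1.9}K$. Here $T(K,s)=O(1)$ and (c) is vacuous. By Lemma 3.3(c), it suffices to show that $\mathbf p^{(2)}$ is isolating and to take $\tau=0$. We use a quantitative form of the second-moment argument of [1].

Let $n\in\{s-1,s\}$, and let $\gamma_n$ be the $\mathcal N(0,n)$ law. Let $Q_n(I)$ be the fraction of $n$-subsets whose $\mathbf g$-score lies in $I$, so that $\mathbb EQ_n(I)=\gamma_n(I)$. Partition $[0,3\ell)$ into cells of length between $q^{-5}/2$ and $q^{-5}$. There are $K^{o(1)}$ cells, and each has $\gamma_n(I)\ge K^{-10}$.

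Two random $n$-subsets share $j$ elements with probability at most $(s^2/K)^j$. Their scores then have correlation $j/n$. By Gaussian hypercontractivity [13], both scores lie in $I$ with probability at most $\gamma_n(I)^{2/(1+j/n)}$. Hence
$$\frac{\operatorname{Var}Q_n(I)}{\gamma_n(I)^2}\le\sum_{j\ge1}\big(s^2K^{-1+20/n}\big)^j=K^{-1+o(1)}.$$
Given that a score lies in $[0,3\ell)$, and given its value, each summand is Gaussian with mean $o(q)$ and variance at most $1$. So some summand is at least $q-1$ with conditional probability at most $K^{-1+o(1)}$.

By Chebyshev's and Markov's inequalities, the following hold with probability $1-K^{-1+o(1)}$, for both values of $n$ and all cells $I$:

- $Q_n(I)\le2\gamma_n(I)$, and $Q_n([3\ell,\infty))\le K^{-8}$.
- At least a fraction $\gamma_n(I)/2$ of the $n$-subsets have score in $I$ and all entries below $q-1$.

With (3.1), these give $\alpha=(1+o(1))\ell$. Let $\varphi$ be the density of $\gamma_{s-1}$. By (G1), the interval $(\alpha-g_1,\alpha-g_2)$ contains a cell, and sets with all entries below $q-1$ avoid the indices $1$ and $2$. So (3.2) bounds the gap of $\mathbf p^{(1)}$ from below:
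$$\Delta\ge\tfrac18\,s\,q^{-5}\varphi(\alpha-q+1).$$
On the other hand, for $k\in J(1-\epsilon/4)$,
$$p_k^{(1)}\le2s\Big(6\ell\,\varphi\big(\alpha-(1-\epsilon/4)q-1\big)+K^{-8}\Big).$$
Both values of $\varphi$ are $K^{-1+o(1)}$. The ratio of the second to the first is
$$\exp\Big(-(1+o(1))\frac{\epsilon q^2}{4\sqrt s}\Big)\le\exp(-c\log^{0.05}K).$$
Thus $p_k^{(1)}\le\Delta/\log^3K$ outside a set of at most $K^{\epsilon/2}$ indices. By Lemma 3.3(b), $\mathbf p^{(2)}$ is isolating. ∎
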